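\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\xs}{x^{\star}}

\title{HNAG$^{\gamma}$: An Accelerated Gradient Method with the Optimal Rate Constant at Every Level of Bregman Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
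\maketitle

\begin{abstract}
A family of accelerated gradient methods, HNAG$^\gamma$ with $1\le\gamma\le2$, is developed for smooth strongly convex functions with condition number $\kappa$. Chen and Xu proved the asymptotic rate $1-2\sqrt{2/\kappa}$ for HNAG$^{++}$ when the Bregman divergence is locally asymptotically symmetric (LAS). Here that hypothesis is removed. Every objective has a symmetry index $\gamma\in[1,2]$, and HNAG$^\gamma$ attains the asymptotic rate $1-2\sqrt{\gamma/\kappa}+O(\kappa^{-1})$. A restarted version does so without knowing the index. The functions of index $2$ strictly include the LAS functions, and on them the new rate is smaller than that of HNAG$^{++}$ for every $\kappa>1$. A lower bound shows that, for every $\gamma$, no deterministic first-order method improves the constant $2\sqrt\gamma$ independently of the dimension. In particular, the deterministic minimax rate of the LAS class in Hilbert space is $1-2\sqrt{2/\kappa}+O(\kappa^{-3/4})$.
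\end{abstract}

\section{Introduction}
Let $\cH$ be a real Hilbert space, for instance $\R^d$. This paper concerns the problem
$$
\min_{x\in\cH}f(x)
$$
for $f$ in $\cS_{\mu,L}$, the set of $\mu$-strongly convex functions whose gradient is $L$-Lipschitz. We assume $L>\mu>0$, write $\xs$ for the minimizer, and put $\kappa=L/\mu$.

All rates refer to the squared error. A sequence $\{x_k\}$ has \emph{asymptotic rate} $r$ if
$$
\limsup_{k\to\infty}\|x_k-\xs\|^{2/k}\le r,
$$
where $k$ counts gradient evaluations. Accelerated methods have $r\approx1-c/\sqrt\kappa$ for large $\kappa$, and their cost per digit of accuracy is inversely proportional to $c$. We ask how the best possible $c$ depends on the geometry of $f$ at $\xs$.

\subsection{Related Work}
On the whole class $\cS_{\mu,L}$, the classical bound for Nesterov's method has $c=1$~\cite{Nesterov}, and its exact worst-case constant is $4/3$~\cite{PS}. The strongly convex optimized gradient method (SC-OGM) guarantees $c=\sqrt2$~\cite{PPR}. Triple Momentum (TM)~\cite{TM} and ITEM~\cite{ITEM} reach $c=2$, which is optimal in high dimension by the lower bound of Drori and Taylor~\cite{DT}. For $f\in\mathcal C^2$, the C2M method of Van Scoy and Lessard~\cite{C2M} has the asymptotic constant $2\sqrt2$.

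The closest work is that of Chen and Xu~\cite{CX}. From the Hessian-driven Nesterov accelerated gradient (HNAG) flow~\cite{CL} they derive HNAG$^+$, with $c=2$ on $\cS_{\mu,L}$, and HNAG$^{++}$. Their main theorem gives HNAG$^{++}$ the asymptotic rate
\begin{equation}\label{eq:CX}
\bigl(1+2\sqrt{2/\kappa}\bigr)^{-1}
\end{equation}
on the class $\cS^{\rm LAS}_{\mu,L}$ of functions whose Bregman divergence is locally asymptotically symmetric at $\xs$. This class contains $\mathcal C^2\cap\cS_{\mu,L}$.

Two questions remain. The theorem does not apply when some asymmetry persists near $\xs$, however little. It also leaves the optimality of $2\sqrt2$ undecided, since the classical lower bound for quadratics~\cite{Nesterov} only gives $c\le4$. We answer both questions.

\subsection{Approach and Contribution}
We arrange $\cS_{\mu,L}$ in a decreasing scale of classes $\cS^\gamma_{\mu,L}$, $1\le\gamma\le2$, with
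$$
\cS^{\rm LAS}_{\mu,L}\subsetneq\cS^2_{\mu,L}\subset\cS^\gamma_{\mu,L}\subset\cS^1_{\mu,L}=\cS_{\mu,L}.
$$
The defining inequality is an asymptotic form of the flatness condition used for inertial dynamics with vanishing damping~\cite{CEG,SBC,ADR}. We impose it on $f-\frac\mu2\|\cdot-\xs\|^2$ instead of $f$. The results are as follows.

\begin{enumerate}[leftmargin=16pt,itemsep=4pt]
\item \textbf{HNAG$^\gamma$: faster convergence without LAS.}\\
A method with constant coefficients and one gradient per step converges on all of $\cS_{\mu,L}$ and has an asymptotic rate $r_\gamma=1-2\sqrt{\gamma/\kappa}+O(\kappa^{-1})$ on $\cS^\gamma_{\mu,L}$ (Theorem~\ref{thm:main}). Its constant exceeds that of TM for every $\gamma>1$. At $\gamma=2$,
\begin{equation}\label{eq:r2}
r_2=\left(\frac{\sqrt{8\kappa+1}-3}{\sqrt{8\kappa+1}+1}\right)^2<\frac1{1+2\sqrt{2/\kappa}}\qquad\text{for all }\kappa>1.
\end{equation}

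\item \textbf{One method for all $\gamma$.}\\
A restarted version needs only $\mu$ and $L$. On each $f\in\cS_{\mu,L}$ it has the rate $r_\gamma$ for the largest $\gamma$ such that $f\in\cS^\gamma_{\mu,L}$ (Theorem~\ref{thm:universal}).

\item \textbf{A matching lower bound.}\\
In infinite dimension, the minimax rate of deterministic first-order methods on $\cS^\gamma_{\mu,L}$ is $1-2\sqrt{\gamma/\kappa}+O(\kappa^{-3/4})$. With $\gamma=2$ the same holds on $\cS^{\rm LAS}_{\mu,L}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). The competing methods may use function values, adaptive steps and unlimited memory. In $\R^d$ the bound holds for the first $(d-2)/3$ steps.
\end{enumerate}

Table~\ref{tab:rates} compares the constants.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lccc@{}}
\toprule
Function class & Previously attained & Previously excluded & Optimal $c$\\
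\midrule
$\cS_{\mu,L}$ & $2$ \cite{TM,ITEM,CX} & $c>2$ \cite{DT} & $2$\\
$\cS^\gamma_{\mu,L}$, $1<\gamma\le2$ & $2$ \cite{TM,ITEM,CX} & $c>4$ \cite{Nesterov} & $2\sqrt\gamma$ (this paper)\\
$\cS^{\rm LAS}_{\mu,L}$ & $2\sqrt2$ \cite{CX} & $c>4$ \cite{Nesterov} & $2\sqrt2$ (this paper)\\
\bottomrule
\end{tabular}
\caption{Dimension-free constants $c$ in the asymptotic rate $1-c/\sqrt\kappa$ of deterministic first-order methods.}
\label{tab:rates}
\end{table}

\subsection{Preliminaries}
As in~\cite{CX}, the Bregman divergence and its asymmetry are
$$
D_f(y,x)=f(y)-f(x)-\dual{\nabla f(x),y-x},\qquad
\Delta_f(x,y)=D_f(y,x)-D_f(x,y).
$$
A function $f\in\cS_{\mu,L}$ is LAS if $\Delta_f(x,\xs)/D_f(x,\xs)\to0$ as $x\to\xs$. This is the same as $\Delta_f(x,\xs)=o(\|x-\xs\|^2)$.

Put $\ell=L-\mu$ and
$$
h(x)=f(x)-f(\xs)-\frac\mu2\|x-\xs\|^2,\qquad
\widetilde h(x)=h(x)-\frac1{2\ell}\|\nabla h(x)\|^2 .
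$$
The function $h$ is convex with $\ell$-Lipschitz gradient. Hence~\cite[Theorem~2.1.5]{Nesterov}
\begin{equation}\label{eq:smooth}
\frac1{2\ell}\|\nabla h(y)-\nabla h(x)\|^2\le D_h(y,x)\le\frac\ell2\|y-x\|^2,
\end{equation}
and in particular $0\le\widetilde h(x)\le h(x)\le\frac\ell2\|x-\xs\|^2$. Quadratics have no asymmetry, so
\begin{equation}\label{eq:euler}
\Delta_f(x,\xs)=\dual{\nabla h(x),x-\xs}-2h(x).
\end{equation}

\subsection{Main idea}
By \eqref{eq:euler}, the asymmetry is the defect in Euler's identity for homogeneous functions of degree two. We replace degree two by a one-sided bound of degree $\gamma$. Contracting a point toward $\xs$ by a factor $\tau$ then multiplies $h$ by at most $\tau^\gamma$, up to a small error, where convexity alone gives $\tau$. Applied at a suitable auxiliary point, this turns the contraction factor $\tau$ of a fixed Lyapunov energy into $\tau^\gamma$.

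For the lower bound, $h$ is the Moreau envelope of a homogeneous function of degree $\gamma$, constructed while the method runs. The oracle keeps a margin in the interpolation inequalities and spends a fixed fraction of it on each answer to keep $\xs$ hidden. That fraction determines the rate.

\section{A Scale of Function Classes}

\begin{definition}[Symmetry index]
For $f\in\cS_{\mu,L}$ and $\gamma\in[1,2]$, let
$$
\varepsilon_\gamma(R)=\sup_{0<\|x-\xs\|\le R}
\frac{\bigl[\gamma h(x)-\dual{\nabla h(x),x-\xs}\bigr]_+}{\|x-\xs\|^2},\qquad\varepsilon_\gamma(0)=0 .
$$
We write $f\in\cS^\gamma_{\mu,L}$ if $\varepsilon_\gamma(R)\to0$ as $R\to0$. Equivalently,
\begin{equation}\label{eq:class}
\Delta_f(x,\xs)\ge-(2-\gamma)h(x)-o(\|x-\xs\|^2)\qquad\text{as }x\to\xs .
\end{equation}
The \emph{symmetry index} of $f$ is $\gamma_f=\max\{\gamma\in[1,2]:f\in\cS^\gamma_{\mu,L}\}$.
\end{definition}

Convexity of $h$ gives $\varepsilon_1\equiv0$, and $0\le\varepsilon_\gamma-\varepsilon_{\gamma'}\le\ell(\gamma-\gamma')/2$ for $\gamma'\le\gamma$. Thus $\varepsilon_\gamma$ is bounded, the classes are nested, and the maximum exists. By \eqref{eq:class}, LAS functions have index $2$.

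\begin{example}
Take $S\in\mathcal C^2(\R)$ with $|S|,|S'|,|S''|\le1$, and $0<\epsilon\le1/3$. On $\R$, let
$$
f(x)=\frac\mu2x^2+\frac\ell4x^2\bigl(1+\epsilon S(\ln|x|)\bigr),\qquad f(0)=0 .
$$
For $x\ne0$ we have $h''=\frac\ell4\bigl(2+\epsilon(2S+3S'+S'')\bigr)\in[0,\ell]$, so $f\in\cS_{\mu,L}$. Also
$$
\frac{\Delta_f(x,0)}{h(x)}=\frac{\epsilon S'(\ln|x|)}{1+\epsilon S(\ln|x|)} .
$$
For $S=\sin$, the function is not LAS and $\gamma_f=2-\epsilon/\sqrt{1-\epsilon^2}$. Next let $S$ be a smoothed sawtooth with identical rises, whose descents become longer and flatter toward $-\infty$, so that $\liminf_{-\infty}S'=0<\limsup_{-\infty}S'$. Then $\gamma_f=2$, although $f$ is not LAS.
\end{example}

The convergence proof uses the definition in integrated form.

\begin{lemma}\label{lem:ray}
Let $f\in\cS_{\mu,L}$ with $\xs=0$. For $0<\tau<1$ and $w\in\cH$,
$$
h(\tau w)\le\tau^\gamma h(w)+\varepsilon_\gamma(\|w\|)\|w\|^2 .
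$$
\end{lemma}
\begin{proof}
For $\tau\le t\le1$,
$$
\frac{\rm d}{{\rm d}t}\bigl(t^{-\gamma}h(tw)\bigr)
=t^{-\gamma-1}\bigl(\dual{\nabla h(tw),tw}-\gamma h(tw)\bigr)
\ge-t^{1-\gamma}\varepsilon_\gamma(\|w\|)\|w\|^2 .
$$
Integrate over $[\tau,1]$, multiply by $\tau^\gamma$, and use $\tau^\gamma t^{1-\gamma}\le1$.
\end{proof}

\section{HNAG$^\gamma$: Method and Convergence}
The method commutes with translations, so all calculations in this section take $\xs=0$.

\subsection{Flow and Discretization}
Among the rescaled HNAG flows of~\cite{CX}, consider
$$
x'=\frac2\gamma(y-x)-\beta\nabla f(x),\qquad y'=x-y-\frac1\mu\nabla f(x),\qquad\beta\ge0 .
$$
The values $\gamma=1$ and $\gamma=2$ give the flows of HNAG$^+$ and HNAG$^{++}$. Along a solution,
$$
-\frac{\rm d}{{\rm d}t}\Bigl(h(x)+\frac\mu\gamma\|y\|^2\Bigr)
=\Bigl(\frac2\gamma+\beta\mu\Bigr)\dual{\nabla h(x),x}+\frac{2\mu}\gamma\|y\|^2+\beta\|\nabla h(x)\|^2 .
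$$
If $\varepsilon_\gamma\equiv0$, this energy decays at least like $e^{-2t}$. We therefore look for a discretization that permits a time step close to $\sqrt{\gamma/\kappa}$.

Let $\tau=\tau_\gamma\in(0,1)$ solve
\begin{equation}\label{eq:tau}
\kappa(1-\tau)(1-\tau^{\gamma/2})=1+\tau^{2-\gamma/2}.
\end{equation}
On $[0,1]$ the left side decreases from $\kappa$ to $0$ and the right side increases from $1$ to $2$. The root is therefore unique, and it is continuous in $\gamma$. Set
\begin{equation}\label{eq:param}
q=\tau^{\gamma/2},\qquad r_\gamma=q^2,\qquad\theta=1-\frac{\tau L}\ell,\qquad
\nu=\frac{1+\tau^{2-\gamma}}2\in\Bigl[\frac12,1\Bigr].
\end{equation}
Equation \eqref{eq:tau} says that $\kappa(1-\tau)-1=2\nu q/(1-q)$, that is,
\begin{equation}\label{eq:theta}
\theta=\frac{2\nu q\mu}{(1-q)\ell}.
\end{equation}
Since $1-q\ge(1-\tau)/2$, it also gives $1-\tau\le2/\sqrt\kappa$. Expanding \eqref{eq:tau} at $\tau=1$ then yields $\gamma\kappa(1-\tau)^2=4+O(\kappa^{-1/2})$. Hence, uniformly in $\gamma$,
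\begin{equation}\label{eq:expansion}
\tau_\gamma=1-\frac2{\sqrt{\gamma\kappa}}+O(\kappa^{-1}),\qquad
r_\gamma=1-2\sqrt{\frac\gamma\kappa}+O(\kappa^{-1}).
\end{equation}

\subsection{Algorithm}
Algorithm~\ref{alg:main} is the implicit--explicit scheme of~\cite{CX} with time step $\alpha=1/q-1$ and $\alpha\beta=1/L$. The coefficient $2/\gamma$ of the flow becomes $\theta/(\alpha(1-\theta))=2/\gamma+O(\kappa^{-1/2})$. The form of the iteration is shared by many accelerated methods (see also~\cite{UGM}); our contribution is the choice \eqref{eq:tau} and its analysis.

\begin{algorithm}[htbp]
\caption{HNAG$^\gamma$}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0,y_0\in\cH$, $L>\mu>0$, $\gamma\in[1,2]$
\State Compute $q$ and $\theta$ from \eqref{eq:tau} and \eqref{eq:param}
\For{$k=0,1,2,\ldots$}
\State $x_{k+1}\gets(1-\theta)\bigl(x_k-\frac1L\nabla f(x_k)\bigr)+\theta y_k$
\State $y_{k+1}\gets qy_k+(1-q)\bigl(x_{k+1}-\frac1\mu\nabla f(x_{k+1})\bigr)$
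\EndFor
\end{algorithmic}
\end{algorithm}

With $p_k=\nabla h(x_k)$ and $u_k=x_k-p_k/\ell$, the updates read
\begin{equation}\label{eq:scheme}
x_{k+1}=\tau u_k+\theta y_k,\qquad y_{k+1}=qy_k-\frac{1-q}\mu\,p_{k+1}.
\end{equation}

\subsection{Strong Lyapunov Property}
We use the energy
$$
\cE_k=\widetilde h(x_k)+\eta\|y_k-\xs\|^2,\qquad\eta=\frac{\nu\mu^2}{\ell(1-q)^2}.
$$
Up to the weight $\eta$, this is the doubly shifted energy used for TM and HNAG$^+$ in~\cite{Cyrus,ZSC,CX}. It satisfies two different one-step estimates.

\begin{lemma}\label{lem:onestep}
Let $f\in\cS_{\mu,L}$ with $\xs=0$, and put $w_k=u_k+\tau^{1-\gamma}p_{k+1}/\ell$. For all $k\ge0$,
\begin{align}
\cE_{k+1}&\le\tau\,\cE_k,\label{eq:global}\\
\cE_{k+1}&\le\tau^\gamma\cE_k+\varepsilon_\gamma(\|w_k\|)\|w_k\|^2.\label{eq:local}
\end{align}
\end{lemma}
\begin{proof}
Write $p=p_{k+1}$.

\medskip\noindent\textbf{The $y$-term.}
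Square the second equation in \eqref{eq:scheme} and multiply by $\eta$. By \eqref{eq:theta}, the cross term is $-\dual{p,\theta y_k}$. The first equation in \eqref{eq:scheme} then gives
\begin{equation}\label{eq:y}
\eta\|y_{k+1}\|^2=\tau^\gamma\eta\|y_k\|^2-\dual{p,x_{k+1}-\tau u_k}+\frac\nu\ell\|p\|^2 .
\end{equation}

\noindent\textbf{The global estimate.}
The lower bounds in \eqref{eq:smooth} for $D_h(x_k,x_{k+1})$ and $D_h(0,x_{k+1})$ rearrange to
$$
\widetilde h(x_{k+1})\le\widetilde h(x_k)+\dual{p,x_{k+1}-u_k}-\frac1\ell\|p\|^2,\qquad
\widetilde h(x_{k+1})\le\dual{p,x_{k+1}}-\frac1\ell\|p\|^2 .
$$
Add them to \eqref{eq:y} with weights $\tau$ and $1-\tau$. The inner products cancel, and \eqref{eq:global} follows from $\nu\le1$ and $\tau^\gamma\le\tau$.

\medskip\noindent\textbf{The refined estimate.}
Completing the square in the upper bound \eqref{eq:smooth} for $D_h(w_k,x_k)$ gives
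$$
h(w_k)\le\widetilde h(x_k)+\frac\ell2\|w_k-u_k\|^2=\widetilde h(x_k)+\frac{\tau^{2-2\gamma}}{2\ell}\|p\|^2 .
$$
By convexity,
$$
h(\tau w_k)\ge h(x_{k+1})-\dual{p,x_{k+1}-\tau u_k}+\frac{\tau^{2-\gamma}}\ell\|p\|^2 .
$$
Insert both bounds in Lemma~\ref{lem:ray} and subtract $\|p\|^2/(2\ell)$ to obtain
$$
\widetilde h(x_{k+1})\le\tau^\gamma\widetilde h(x_k)+\dual{p,x_{k+1}-\tau u_k}-\frac\nu\ell\|p\|^2+\varepsilon_\gamma(\|w_k\|)\|w_k\|^2 .
$$
Adding \eqref{eq:y} proves \eqref{eq:local}.
\end{proof}

\subsection{Asymptotic Convergence Analysis}

\begin{theorem}[Asymptotic rate $1-2\sqrt{\gamma/\kappa}$]\label{thm:main}
Let $\gamma\in[1,2]$, and apply Algorithm~\ref{alg:main} to $f\in\cS_{\mu,L}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=22pt]
\item For all $k\ge0$, $\ \frac\mu4\|y_k-\xs\|^2\le\cE_k\le\tau_\gamma^k\,\cE_0$.
\item Suppose $f\in\cS^\gamma_{\mu,L}$. For every $\bar q>\sqrt{r_\gamma}$ and $R>0$ there is a constant $M$ such that
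\begin{equation}\label{eq:uniform}
\|x_k-\xs\|+\|y_k-\xs\|\le M\bar q^{\,k}\bigl(\|x_0-\xs\|+\|y_0-\xs\|\bigr),\qquad k\ge0,
\end{equation}
whenever $\|x_0-\xs\|+\|y_0-\xs\|\le R$. This constant depends only on $\mu,L,\gamma,\bar q,R$ and the modulus $\varepsilon_\gamma$. In particular, both $\{x_k\}$ and $\{y_k\}$ have asymptotic rate
$$
r_\gamma=1-2\sqrt{\gamma/\kappa}+O(\kappa^{-1}).
$$
\item If $\varepsilon_\gamma\equiv0$ and $y_0=x_0$, then $\|y_k-\xs\|^2\le2\kappa\,r_\gamma^k\|x_0-\xs\|^2$ for all $k\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\tau\le q$, equation \eqref{eq:tau} gives $\kappa(1-q)^2\le2$, and so $\eta\ge\mu/4$. Part (a) now follows from \eqref{eq:global}. Part (c) follows from \eqref{eq:local} and $\cE_0\le(\ell/2+\eta)\|x_0\|^2\le2\kappa\eta\|x_0\|^2$.

We prove (b). The constants $C$ and $C'$ below depend only on $\mu,L,\gamma$.

\medskip\noindent\textbf{Step 1: The auxiliary points tend to the minimizer.}
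We have $\eta\|y_k\|^2\le\cE_k$ and $\eta\|y_{k+1}\|^2\le\cE_{k+1}\le\cE_k$. By \eqref{eq:scheme}, $p_{k+1}$ is a fixed linear combination of $y_k$ and $y_{k+1}$, and $u_{k+1}=\tau u_k+\theta y_k-p_{k+1}/\ell$. Therefore
\begin{equation}\label{eq:u}
\|u_{k+1}\|\le\tau\|u_k\|+C\sqrt{\cE_k},\qquad\|w_k\|\le\|u_k\|+C\sqrt{\cE_k}.
\end{equation}
Together with (a) and $\tau<\sqrt\tau$, these bounds give $\|w_k\|\le C'R\tau^{k/2}$. Put $\epsilon_k=\varepsilon_\gamma(C'R\tau^{k/2})^{1/2}$. This sequence tends to zero and does not depend on the initial points.

\medskip\noindent\textbf{Step 2: Contraction of an augmented energy.}
By \eqref{eq:local} and \eqref{eq:u},
$$
\sqrt{\cE_{k+1}}\le q\sqrt{\cE_k}+\epsilon_k\bigl(\|u_k\|+C\sqrt{\cE_k}\bigr).
$$
Choose $\delta>0$ with $q+C\delta<\bar q$, and let $W_k=\sqrt{\cE_k}+\delta\|u_k\|$. Using \eqref{eq:u} and $\tau\le q$ again, we find
$$
W_{k+1}\le\bigl(q+C\delta+(C+\delta^{-1})\epsilon_k\bigr)W_k .
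$$
The factor is below $\bar q$ for all large $k$, so $W_k\le M'\bar q^{\,k}W_0$ for some $M'$. Finally, $W_0$ is at most a constant times $\|x_0\|+\|y_0\|$, while $\|y_k\|$ and $\|x_{k+1}\|=\|\tau u_k+\theta y_k\|$ are at most a constant times $W_k$. This proves \eqref{eq:uniform}.
\end{proof}

\begin{remark}[Comparison with HNAG$^{++}$]
For $\gamma=2$ we have $\tau=q$ and $\kappa(1-q)^2=1+q$, which gives the formula in \eqref{eq:r2}. With $\alpha_0=\sqrt{2/\kappa}$, it also gives $(1/q-1)^2=(1+q)/(\kappa q^2)>\alpha_0^2$. Hence
$$
\tau_2<\frac1{1+\alpha_0},\qquad r_2<\frac1{(1+\alpha_0)^2}<\frac1{1+2\alpha_0}.
$$
Both the global factor $(1+\alpha_0)^{-1}$ of~\cite{CX} and the asymptotic factor \eqref{eq:CX} are thus improved, by terms of order $1/\kappa$. A sharper analysis of HNAG$^{++}$ could not reach $r_2$, because its $y$-sequence has rate exactly $(1+\alpha_0)^{-2}$ on $\frac\mu2\|x\|^2$. The number $\tau_2$ coincides with the global factor of SC-OGM~\cite{PPR}, which uses a different $\theta$. On the smaller class $\mathcal C^2\cap\cS_{\mu,L}$, C2M~\cite{C2M} remains ahead in the $1/\kappa$ term.
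\end{remark}

\begin{remark}[A nonvanishing LAS modulus]
Suppose that $\limsup_{x\to\xs}|\Delta_f(x,\xs)|/D_f(x,\xs)=\omega\in(0,1/2]$. Put $\delta=\sqrt{\omega/2}$ and regard $f$ as a member of $\cS_{(1-\delta)\mu,L}$. The corresponding shifted function is at least $\delta D_f(x,\xs)$, so \eqref{eq:class} holds with $\gamma=2-\omega/\delta=2(1-\delta)$. Theorem~\ref{thm:main} then gives the rate $1-2(\sqrt2-\sqrt\omega)/\sqrt\kappa+O(\kappa^{-1})$.
\end{remark}

\section{A Restarted Variant for an Unknown Index}
The index $\gamma_f$ is rarely known. We show that this has no cost in the asymptotic rate. The schedule below is chosen for a short proof and is not tuned for practical use.

Enumerate the rational pairs in $[1,2]\times(0,1)$ as $(\gamma_i,\varrho_i)$, $i\ge1$. Each pair consists of a guess for the index and a target factor for the gradient norm.

\begin{algorithm}[htbp]
\caption{Restarted HNAG$^\gamma$}\label{alg:restart}
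\begin{algorithmic}[1]
\Require $z\in\cH$, $L>\mu>0$; all failure counters $n_i$ start at $0$
\For{$j=1,2,\ldots$}
\State Among the $i\le j^{1/3}$ with $n_i<j^{1/3}$, pick one with least $\varrho_i$; if there is none, skip epoch $j$
\State Run $j$ steps of Algorithm~\ref{alg:main} with parameter $\gamma_i$ from $x_0=y_0=z$
\State \textbf{if} $\|\nabla f(x_j)\|\le\varrho_i^{\,j}\|\nabla f(z)\|$ \textbf{then} $z\gets x_j$ \textbf{else} $n_i\gets n_i+1$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Rate $r_{\gamma_f}$ on all of $\cS_{\mu,L}$]\label{thm:universal}
Let $f\in\cS_{\mu,L}$, and let $z_k$ be the value of $z$ in Algorithm~\ref{alg:restart} after $k$ gradient evaluations. Then $\{z_k\}$ has asymptotic rate $r_{\gamma_f}$.
\end{theorem}
\begin{proof}
Fix $i$ with $\gamma_i\le\gamma_f$ and $\varrho_i>\sqrt{r_{\gamma_i}}$, and choose $\bar q\in(\sqrt{r_{\gamma_i}},\varrho_i)$. The quantity $\|\nabla f(z)\|$ never increases, so all epochs start in one bounded set. By \eqref{eq:uniform}, an epoch $j$ that uses pair $i$ satisfies
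$$
\|\nabla f(x_j)\|\le2\kappa M\bar q^{\,j}\|\nabla f(z)\|,
$$
with $M$ independent of $j$. Pair $i$ therefore fails only finitely often and is eligible in every sufficiently late epoch. Each such epoch uses a target of at most $\varrho_i$.

During the first $J$ epochs, at most $J^{1/3}$ pairs are used, and each fails at most $J^{1/3}+1$ times. The failed epochs thus have total length $O(J^{5/3})$. After epoch $J$,
$$
\mu\|z-\xs\|\le\|\nabla f(z)\|\le\varrho_i^{\,J^2/2-O(J^{5/3})}\|\nabla f(z_0)\| .
$$
The first $J+1$ epochs use at most $J^2/2+O(J)$ gradients, so $\{z_k\}$ has asymptotic rate $\varrho_i^2$. By continuity of $\gamma\mapsto r_\gamma$, the number $\varrho_i^2$ can be taken arbitrarily close to $r_{\gamma_f}$.
\end{proof}

\section{A Matching Lower Bound}
A \emph{deterministic first-order method} starts at a given $x_0$. For each $k\ge0$ it produces a query $x_k$ and an estimate $\hat x_k$, which are arbitrary functions of the answers $(f(x_i),\nabla f(x_i))_{i<k}$. It may know $\mu$, $L$, $\gamma$ and the optimal value.

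We use a resisting oracle in the sense of Nemirovsky and Yudin~\cite{NY}. As in~\cite{DT}, the minimizer has geometrically decreasing coordinates in an orthonormal system that is revealed one vector at a time. The variables $(u,p)$ are those of smooth strongly convex interpolation~\cite{THG}. The new ingredient is Lemma~\ref{lem:extension}, which keeps all answers compatible with homogeneity.

Dividing $f$ by $\ell$ changes neither $\kappa$ nor the index. In this section we therefore normalize
$$
\ell=1,\qquad\mu=\frac1{\kappa-1},\qquad L=1+\mu .
$$
In the two lemmas, $1<\gamma\le2$ and $n=\gamma/(\gamma-1)\ge2$, so that $1/n+1/\gamma=1$.

\subsection{Homogeneous interpolation}

\begin{definition}
Let $c\ge0$ and $m>0$. A family of pairs $(u_i,p_i)\in\cH\times\cH$ is \emph{$(c,m)$-admissible} if, for all $i$ and $j$,
$$
t_i:=\dual{p_i,u_i}-c\ge m,\qquad\dual{p_i,u_j}-c\le t_i^{1/n}t_j^{1/\gamma}.
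$$
\end{definition}

The number $c$ is the margin mentioned in the introduction. For $s,t,\sigma\ge0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
s^{1/n}t^{1/\gamma}+\sigma\le(s+\sigma)^{1/n}(t+\sigma)^{1/\gamma}.
\end{equation}
Hence admissibility is preserved when $c$ or $m$ is decreased.

\begin{lemma}\label{lem:interp}
Let $(u_i,p_i)$ be a finite or countable family with $B_i:=\dual{p_i,u_i}>0$ and $\dual{p_i,u_j}\le B_i^{1/n}B_j^{1/\gamma}$ for all $i,j$. There is a convex function $H\ge0$ on $\cH$, with $1$-Lipschitz gradient and $H(0)=0$, such that
$$
\nabla H(u_i+p_i)=p_i,\qquad H(u_i+p_i)=\frac{B_i}\gamma+\frac12\|p_i\|^2,
$$
and
\begin{equation}\label{eq:hard}
-(2-\gamma)H(\xi)\le\dual{\nabla H(\xi),\xi}-2H(\xi)\le0\qquad\text{for all }\xi\in\cH .
\end{equation}
\end{lemma}
\begin{proof}
Define
$$
\Phi(u)=\frac1\gamma\sup_i\bigl(B_i^{-1/n}[\dual{p_i,u}]_+\bigr)^\gamma\in[0,\infty].
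$$
This function is convex, lower semicontinuous and positively homogeneous of degree $\gamma$. We have $\Phi(0)=0$ and, by hypothesis, $\Phi(u_i)=B_i/\gamma$. Young's inequality gives $\dual{p_i,u}\le B_i/n+\Phi(u)$, with equality at $u=u_i$. Thus $p_i\in\partial\Phi(u_i)$.

Let $H(\xi)=\min_u\{\Phi(u)+\frac12\|\xi-u\|^2\}$. We use the following standard properties of the Moreau envelope~\cite[Chapters 12 and 16]{BC}. It is convex with $1$-Lipschitz gradient. One has $p=\nabla H(\xi)$ exactly when $p\in\partial\Phi(u)$ for $u=\xi-p$, and then $H(\xi)=\Phi(u)+\frac12\|p\|^2$. The interpolation identities follow.

For such $u$ and $p$, the function $t\mapsto t^\gamma\Phi(u)-t\dual{p,u}$ on $(0,\infty)$ is minimal at $t=1$, so $\dual{p,u}=\gamma\Phi(u)$. Consequently $\dual{p,\xi}-2H(\xi)=-(2-\gamma)\Phi(u)$. Since $0\le\Phi(u)\le H(\xi)$, this proves \eqref{eq:hard}.
\end{proof}

\subsection{Answering one query}
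In the next lemma, $V$ is the subspace known to the method and $T$ is the hidden part of the error. The conclusion means that the gradient $p+\mu\xi$ lies in $V+\R e$, so it exposes only one new direction.

\begin{lemma}\label{lem:extension}
Let $b\in(0,1)$ satisfy
\begin{equation}\label{eq:b}
b^2(1-b)\ge(2+b)\sqrt{\gamma\mu}.
\end{equation}
Let $V\subset\cH$ be a finite-dimensional subspace, and let $e,T\in V^\perp$ satisfy
$$
\|e\|=1,\qquad\|T\|^2=R>0,\qquad\dual{e,T}=b\sqrt R .
$$
Let $(u_i,p_i)_{i<k}$ be a possibly empty $(\mu R,b\mu R)$-admissible family with $u_i\in V+LT$ and $p_i\in V-\mu T$. Then for every $\xi\in V+T$ there is $p\in V+\R e-\mu T$ such that adding $(u_k,p_k)=(\xi-p,p)$ gives a $((1-b^2)\mu R,b\mu R)$-admissible family.
\end{lemma}
\begin{proof}
Put
$$
c=\mu R,\quad m=bc,\quad\sigma=b^2c,\quad c'=c-\sigma,\quad t_i=\dual{p_i,u_i}-c,\quad s_i=t_i+\sigma .
$$
Consider the finite-dimensional closed convex set
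$$
K=\bigl\{(p,s):\ p\in V+\R e-\mu T,\ \ s\ge m,\ \ \dual{p,u_j}\le c'+s^{1/n}s_j^{1/\gamma}\ \text{ for }j<k\bigr\}
$$
and the concave functions
$$
F(p,s)=\dual{p,\xi-p}-c'-s,\qquad F_i(p,s)=c'+s_i^{1/n}s^{1/\gamma}-\dual{p_i,\xi-p}\quad(i<k).
$$
It is enough to find a point of $K$ at which $F$ and all $F_i$ are nonnegative. Indeed, then $s_k:=\dual{p,\xi-p}-c'\ge s\ge m$, and the inequalities involving the new pair remain true with $s_k$ in place of $s$. Those between old pairs follow from \eqref{eq:holder}.

\medskip\noindent\textbf{Step 1: Reduction to multipliers.}
We show that such a point exists provided that
\begin{equation}\label{eq:claim}
\text{for every }\lambda\in[0,\infty)^k\text{ there is a point of }K\text{ with }F+\sum_i\lambda_iF_i\ge0 .
\end{equation}
Under \eqref{eq:claim}, $K$ is nonempty. The superlevel sets of $F$ in $K$ are compact. For each $P>0$, the function $F-\frac P2\sum_i\min\{F_i,0\}^2$ therefore has a maximizer $z_P$ on $K$. Its gradient at $z_P$ equals that of the concave function $F+\sum_i\lambda_iF_i$ with $\lambda_i=-P\min\{F_i(z_P),0\}$. Hence $z_P$ maximizes the latter function on $K$ as well, and \eqref{eq:claim} gives
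$$
P\sum_i\min\{F_i(z_P),0\}^2\le F(z_P)\le\max_KF .
$$
All $z_P$ lie in the compact set $K\cap\{F\ge0\}$, and any cluster point as $P\to\infty$ has the required properties. It remains to prove \eqref{eq:claim}.

\medskip\noindent\textbf{Step 2: A point of $K$ for given multipliers.}
Fix $\lambda$ and define
$$
\Lambda=\sum_i\lambda_i,\qquad A=\sum_i\lambda_it_i^{1/n},\qquad
\bar A=\max\{A,(m-\sigma)^{1/n}\},\qquad s=\bar A^n+\sigma\ge m .
$$
Note that $A\ge\Lambda m^{1/n}$. There is $\hat m\in[0,m]$ such that
\begin{equation}\label{eq:mhat}
(1-\Lambda)\hat m=(\bar A-A)m^{1/\gamma}=(\bar A-A)s^{1/\gamma}.
\end{equation}
If $\bar A=A$, take $\hat m=0$. Otherwise $s=m$ and $0<\bar A-A\le(1-\Lambda)m^{1/n}$, which gives \eqref{eq:mhat}.

Let $v=\chi e-\mu T$, where $\chi$ is determined by $\dual{v,T}=\zeta:=(c+\hat m)/L$. Then $0<\chi b\sqrt R=\zeta+c\le(2+b)c$. By \eqref{eq:b},
\begin{equation}\label{eq:cost}
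\|v\|^2+\mu\zeta=\chi^2-\mu\zeta-\mu^2R\le\chi^2\le\frac{(2+b)^2\mu c}{b^2}\le\frac{(1-b)^2\sigma}\gamma .
\end{equation}
Since $v\perp V$, we also have $\dual{v,\xi}=\zeta$, $\dual{v,p_i}=-\mu\zeta$ and $\dual{v,u_j}=c+\hat m$. Choose
$$
p=\sum_i\lambda_ip_i+(1-\Lambda)v\in V+\R e-\mu T .
$$
Admissibility, \eqref{eq:mhat}, $t_j\ge m$ and \eqref{eq:holder} give
\begin{align*}
\dual{p,u_j}&\le\Lambda c+At_j^{1/\gamma}+(1-\Lambda)(c+\hat m)\\
&\le c'+\sigma+\bar At_j^{1/\gamma}\le c'+s^{1/n}s_j^{1/\gamma}.
\end{align*}
Thus $(p,s)\in K$.

\medskip\noindent\textbf{Step 3: The value at this point.}
Let $A'=\sum_i\lambda_is_i^{1/n}$. Because $L=1+\mu$,
$$
\dual{v,\xi-p}=(1+\Lambda\mu)\zeta-(1-\Lambda)\|v\|^2=c+\hat m-(1-\Lambda)(\|v\|^2+\mu\zeta).
$$
Using \eqref{eq:mhat}, we obtain at $(p,s)$
\begin{align*}
F+\sum_i\lambda_iF_i&=(1-\Lambda)\bigl(\dual{v,\xi-p}-c'\bigr)+A's^{1/\gamma}-s\\
&=(1-\Lambda)\sigma+(A'+\bar A-A)s^{1/\gamma}-s-(1-\Lambda)^2(\|v\|^2+\mu\zeta).
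\end{align*}
Apply the triangle inequality for the $n$-norm on $\R^2$ to the vectors $\lambda_i(t_i^{1/n},\sigma^{1/n})$ and $(\bar A-A,0)$. It gives $A'+\bar A-A\ge(\bar A^n+\Lambda^n\sigma)^{1/n}$. With $w=\bar A^n$ and
$$
\psi(z)=(1-z)\sigma+(w+z^n\sigma)^{1/n}(w+\sigma)^{1/\gamma}-(w+\sigma),\qquad z\ge0,
$$
we conclude from \eqref{eq:cost} that
\begin{equation}\label{eq:value}
F+\sum_i\lambda_iF_i\ge\psi(\Lambda)-\frac{(1-b)^2\sigma}\gamma(1-\Lambda)^2 .
\end{equation}

\noindent\textbf{Step 4: A scalar inequality.}
Differentiation gives $\psi(1)=\psi'(1)=0$ and
$$
\psi''(z)=(n-1)\sigma z^{n-2}\,\frac{w(w+\sigma)^{1/\gamma}}{(w+z^n\sigma)^{1+1/\gamma}} .
$$
For $z$ between $1$ and $\Lambda$ we have $w\ge\max\{m-\sigma,\Lambda^nm\}\ge(m-\sigma)z^n$. Hence $w/(w+z^n\sigma)\ge1-\sigma/m=1-b$, and
$$
\psi''(z)\ge(n-1)(1-b)^2\sigma z^{n-2}.
$$
Taylor's formula, together with $n\ge2$ and $\Lambda\ge0$, now yields
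\begin{align*}
\psi(\Lambda)&=(1-\Lambda)^2\int_0^1(1-t)\,\psi''(1-t+t\Lambda)\dd t\\
&\ge(1-\Lambda)^2(1-b)^2\sigma\,(n-1)\int_0^1(1-t)^{n-1}\dd t=\frac{(1-b)^2\sigma}\gamma(1-\Lambda)^2 .
\end{align*}
The right side of \eqref{eq:value} is therefore nonnegative, which proves \eqref{eq:claim}.
\end{proof}

\subsection{The minimax rate}

\begin{theorem}[Lower bound $1-2\sqrt{\gamma/\kappa}$]\label{thm:lower}
Let $\gamma\in[1,2]$, $\kappa\ge801$ and $a=\sqrt{\gamma/(\kappa-1)}$, and let $\cH$ be infinite-dimensional. For every deterministic first-order method there is $f\in\cS^\gamma_{\mu,L}$, with $\varepsilon_\gamma\equiv0$, $f(\xs)=0$ and $\|x_0-\xs\|=1$, such that
\begin{equation}\label{eq:lower}
\min\bigl\{\|x_k-\xs\|^2,\|\hat x_k-\xs\|^2\bigr\}\ge\bigl(1-2a-14a^{3/2}\bigr)^k\qquad\text{for all }k\ge0 .
\end{equation}
If $\gamma=2$, then $\Delta_f(\cdot,\xs)\equiv0$, so $f$ is LAS. For $\cH=\R^d$ with $d\ge3N+2$, the same statements hold with \eqref{eq:lower} restricted to $k\le N$.
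\end{theorem}
\begin{proof}
Translate so that $x_0=0$, and assume first that $\gamma>1$.

\medskip\noindent\textbf{Step 1: Choice of $b$.}
We have $a=\sqrt{\gamma\mu}\le1/20$, and $b^2(1-b)/(2+b)$ equals $0$ at $b=0$ and $1/20$ at $b=1/2$. So some $b\in(0,1/2]$ gives equality in \eqref{eq:b}. It satisfies $b^2=a(2+b)/(1-b)\le a(2+6b)\le5a$, whence
\begin{equation}\label{eq:bsize}
b^2\le2a+6\sqrt5\,a^{3/2}<2a+14a^{3/2}.
\end{equation}
Put $R_k=(1-b^2)^k$ and $\delta_k=b\sqrt{R_k}$, so that $\sum_{j\ge k}\delta_j^2=R_k$.

\medskip\noindent\textbf{Step 2: The oracle.}
When the method has produced $x_k$ and $\hat x_k$, let
$$
V_k=\operatorname{span}\{x_0,\ldots,x_k,\ \hat x_0,\ldots,\hat x_k,\ e_0,\ldots,e_{k-1}\}
$$
and choose a unit vector $e_k\perp V_k$. The oracle will return a value $f_k$ and a vector $g_k\in V_k+\R e_k$. Define
$$
T_k=\sum_{j\ge k}\delta_je_j,\qquad\xs=-T_0,\qquad\xi_i=x_i-\xs,\qquad p_i=g_i-\mu\xi_i,\qquad u_i=\xi_i-p_i .
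$$
At step $k$ the vector $T_{k+1}$ is not yet determined. It will, however, be orthogonal to $V_k+\R e_k$ and have squared norm $R_{k+1}$. These two facts fix all inner products among the $\xi_i,p_i,u_i$ with $i\le k$. In computing its answer, the oracle may thus replace $T_{k+1}$ by any vector with these two properties.

We maintain the invariant that $(u_i,p_i)_{i<k}$ is $(\mu R_k,b\mu R_k)$-admissible. It is vacuous for $k=0$. Suppose it holds at step $k$. Since $g_i\in V_k$ for $i<k$, we have
$$
\xi_k\in V_k+T_k,\qquad p_i\in V_k-\mu T_k,\qquad u_i\in V_k+LT_k\quad(i<k).
$$
Lemma~\ref{lem:extension}, with $(V,e,T,\xi)=(V_k,e_k,T_k,\xi_k)$, provides $p_k$. The oracle answers
$$
g_k=p_k+\mu\xi_k\in V_k+\R e_k,\qquad
f_k=\frac1\gamma\dual{p_k,u_k}+\frac12\|p_k\|^2+\frac\mu2\|\xi_k\|^2 .
$$
The enlarged family is $(\mu R_{k+1},b\mu R_k)$-admissible, which implies the invariant at step $k+1$.

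\medskip\noindent\textbf{Step 3: The objective.}
By \eqref{eq:holder}, the whole family $(u_i,p_i)_{i\ge0}$ satisfies the hypotheses of Lemma~\ref{lem:interp}. With the resulting $H$, let
$$
f(x)=H(x-\xs)+\frac\mu2\|x-\xs\|^2 .
$$
Then $f\in\cS_{\mu,L}$ has minimizer $\xs$ and optimal value $0$. By \eqref{eq:euler} and \eqref{eq:hard}, $\varepsilon_\gamma\equiv0$, and $\Delta_f(\cdot,\xs)\equiv0$ when $\gamma=2$. Moreover $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. The method is deterministic, so on $f$ it produces exactly the points $x_k$ and $\hat x_k$ above. These lie in $V_k$, and $\operatorname{dist}(\xs,V_k)^2=\|T_k\|^2=R_k$. Now \eqref{eq:lower} follows from \eqref{eq:bsize}.

\medskip\noindent\textbf{Step 4: The remaining cases.}
In $\R^d$, answer only the queries with $k<N$, and use $T_N=\sqrt{R_N}\,e_N$ and $T_k=\delta_ke_k+T_{k+1}$ for $k<N$. The required orthogonal vectors exist because $\dim V_k\le3k+1$. For $\gamma=1$, apply the construction with an exponent slightly larger than $1$. The strict inequality in \eqref{eq:bsize} leaves room for this change.
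\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower}, with \eqref{eq:expansion}, determine the optimal constant.

\begin{corollary}\label{cor:minimax}
Let $\cH$ be infinite-dimensional. As $\kappa\to\infty$, uniformly in $\gamma\in[1,2]$,
$$
\inf\ \sup_{f\in\cS^\gamma_{\mu,L}}\ \limsup_{k\to\infty}\|\hat x_k-\xs\|^{2/k}
=1-2\sqrt{\frac\gamma\kappa}+O(\kappa^{-3/4}),
$$
where the infimum is over all deterministic first-order methods. For $\gamma=2$ the formula also holds with $\cS^{\rm LAS}_{\mu,L}$ in place of $\cS^2_{\mu,L}$.
\end{corollary}

\subsection{Scope of the lower bound}
Some condition on the dimension is necessary in Theorem~\ref{thm:lower}. Euler's identity turns each oracle answer into a linear equation for $(\xs,f(\xs))$, as Jacobson and Oksman observed for homogeneous functions~\cite{JO}. Their idea extends to the LAS class at the price of $d\times d$ linear solves.

\begin{proposition}
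For fixed $d$, some deterministic first-order method has asymptotic rate $0$ on every LAS function on $\R^d$.
\end{proposition}
\begin{proof}
Given $z_0\ne\xs$, put $R=\|z_0-\xs\|$ and $t=\|\nabla f(z_0)\|/L\in[R/\kappa,R]$. For $i=1,\ldots,d$, choose a unit vector $v_i$ orthogonal to $a_1,\ldots,a_{i-1}$, and set
$$
z_i=z_0+tv_i,\qquad a_i=\bigl(\nabla f(z_i)-\nabla f(z_0)\bigr)/t .
$$
Then $\|a_i\|\le L$ and $\dual{a_i,v_i}\ge\mu$. The matrix with rows $a_i$ has determinant at least $\mu^d$ in absolute value, so its inverse is bounded in terms of $d,\mu,L$.

Let $\pi_i=\dual{\nabla f(z_i),z_i}-2f(z_i)$, and let $z$ solve $t\dual{a_i,z}=\pi_i-\pi_0$ for $1\le i\le d$. Then
$$
t\dual{a_i,z-\xs}=\Delta_f(z_i,\xs)-\Delta_f(z_0,\xs)=o(R^2),
$$
so $\|z-\xs\|=o(R)$. Repeat from whichever of $z$ and $z_0-\nabla f(z_0)/L$ has the smaller value. The second candidate ensures convergence, and the first makes the ratio of consecutive optimality gaps tend to zero. Each cycle costs $d+2$ oracle calls.
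\end{proof}

\begin{remark}
Corollary~\ref{cor:minimax} identifies the coefficient of $\kappa^{-1/2}$, but not the exact minimax rate at a given $\kappa$. The oracle adapts its function to the queries, so the proof does not cover randomized methods. We make no claim on either point.
\end{remark}

\end{document}
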